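# A SHORT PROOF OF GLOBAL OPTIMALITY FOR STATIONARY POINTS OF GENERATIVE ADVERSARIAL NETWORKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Generative adversarial networks (GANs) are trained on nonconvex objectives, so a stationary point need not fit the data. For a regularized integral probability metric and a wide two-layer generator, Anonymous (n.d.) bounds the total variation error of every approximate stationary point. We give a short proof of this theorem by treating each neuron as a positive operator of trace at most one. The proof uses one concentration lemma, derived in full, and needs no covering net, kernel eigenfunction expansion, or bounds on the densities. The printed theorem requires corrections: its kernel lacks a factor, and its proof drops a square root. We prove the corrected theorem with better constants. We also recover the faster rate that was printed, at the cost of a factor of at most $3/2$, and show that some such cost is unavoidable.

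## 1 INTRODUCTION

A GAN (Goodfellow et al., 2014) fits a generator to data by playing it against a discriminator. When the discriminator is optimal, the generator minimizes a distance between distributions, such as an integral probability metric (IPM) (Müller, 1997; Arjovsky et al., 2017). Gradient methods find approximate stationary points of this distance, and it remains to decide whether such points are any good.

Theorem 4.8 of Anonymous (n.d.), hereafter *the source*, addresses this question for wide two-layer generators. Most of its proof is spent approximating the neural tangent kernel (NTK) (Jacot et al., 2018) at every pair of inputs. This takes a covering net, entrywise concentration, Lipschitz estimates for two kernels, a tail bound for the initial weights, and a Hessian bound for the generator. An eigenfunction expansion and a comparison of volumes then lead to total variation.

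Only a lower bound on one quadratic form is needed. The squared gradient of the objective is an average over neurons of nonnegative quadratic forms in the gradient of the discriminator. We bound this average from below directly, and finish with the inequalities of Cauchy–Schwarz and Markov.

**Our Contributions.** First, we give a short proof of the theorem, with the kernel and the missing square root restored. Our bound removes the ratio $\overline p/\underline p$ of density bounds and the dimension dependence of the kernel error. Second, the same proof gives the printed inequality, without the extra square root, whenever $\overline p/\underline p\ge 3/2$. For smaller ratios we obtain that inequality only up to a factor of at most $3/2$, and we show that it is false at ratio $1$. Section 4.2 lists every difference from the printed statement.

**Related Work.** We know of no proof of the theorem other than the source's, and we keep its plan: stationarity makes the discriminator nearly flat, and a local perturbation compares the densities where it is flat. Inequality (3.2) and the perturbation in Lemma 5.3 come from the source and are proved again here. Our proof of (3.2) is the usual kernel mean embedding calculation (Smola et al., 2007). Optimality results for other GAN models include Lei et al. (2020), for one-layer generators, and No et al. (2021), for random feature networks.

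The comparison of random feature operators with their means is standard (Bach, 2017), including for NTKs (Han et al., 2021; Nguyen & Mücke, 2026). Lemma 5.1 is a form of the matrix Bernstein inequality, and we claim no novelty for it. Its proof combines the method of Ahlswede & Winter (2002) with the use of $e^y-1-y$ by Hsu et al. (2011) to remove the dimension.

**Notation.** We write $\|\cdot\|_2$ for Euclidean, $L^2$, and operator norms, and $|S|$ for Lebesgue measure. The relation $A\preceq B$ means that $B-A$ is positive semidefinite.

## 2 BACKGROUND

We recall the standard facts on which the proof rests.

### 2.1 Total Variation and Reproducing Kernels

Distributions with densities $p$ and $q$ are at total variation distance $\int(p-q)_+\,\mathrm dx$. A positive semidefinite kernel $K$ determines a reproducing kernel Hilbert space (RKHS) $\mathcal H$, in which $h(z)=\langle h,K(z,\cdot)\rangle_{\mathcal H}$. If $K$ is continuous, then so is every $h\in\mathcal H$.

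### 2.2 A Trace Inequality

Real symmetric matrices $A,B$ of the same size satisfy (Golden, 1965; Thompson, 1965)

$$\operatorname{tr}e^{A+B}\le\operatorname{tr}(e^Ae^B).\tag{2.1}$$

## 3 STATIONARY POINTS OF GANS

This section describes the model of the source and writes its gradient neuron by neuron.

### 3.1 Neurons as Operators

Let $Z$ be uniform on a compact subset $\mathcal Z$ of the unit ball of $\mathbb R^d$. The generator is

$$g_\theta(z)=\frac1{\sqrt m}\sum_{r=1}^m\sigma([\theta]_r^\top z)\,a_r\in\mathbb R^D,$$

where $\sigma$ and $\sigma'$ are $1$-Lipschitz. The initial weights $[\theta_0]_r\sim N(0,I_d/d)$ and $a_r\sim\mathrm{Unif}(\{\pm D^{-1/2}\}^D)$ are independent, and only $\theta$ is trained. The law of $g_\theta(Z)$ is $\mathbb P_\theta$.

Let $\mathcal H$ be the RKHS on $\mathcal Z$ of the NTK

$$K(z,z')=z^\top z'\cdot\mathbb E_{w\sim N(0,I_d/d)}[\sigma'(w^\top z)\sigma'(w^\top z')].\tag{3.1}$$

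For $u:\mathcal Z\to\mathbb R^D$, put $\|u\|_2^2=\mathbb E\|u(Z)\|_2^2$ and $\|u\|_{\mathcal H}^2=\sum_j\|u_j\|_{\mathcal H}^2$. To a neuron $(w,a)$ with $\|a\|_2=1$ we attach the operator

$$A_{w,a}:L^2(\mathbb P_Z;\mathbb R^D)\to\mathbb R^d,\qquad A_{w,a}u=\mathbb E[\sigma'(w^\top Z)\,Z\,a^\top u(Z)].$$

Let $T=\mathbb E[A_{w,a}^*A_{w,a}]$, with $(w,a)$ drawn as at initialization.

**Lemma 3.1.** We have $\operatorname{tr}(A_{w,a}^*A_{w,a})\le1$ and $\|A_{w,a}-A_{w',a}\|_2\le\|w-w'\|_2$. Moreover, every $u\in\mathcal H^D$ satisfies

$$\|u\|_2^2\le\|u\|_{\mathcal H}\sqrt{D\langle u,Tu\rangle}.\tag{3.2}$$

### 3.2 The Regularized IPM

Let $\mathcal F\subset L^2(\mathbb R^D)$ be a convex compact class, containing $0$, of $\nu_1$-Lipschitz functions that vanish at the origin. For a data distribution $\mathbb Q$ and $\gamma>0$, set

$$L(\theta,f)=\mathbb E_{\mathbb P_\theta}f-\mathbb E_{\mathbb Q}f-\frac\gamma2\|f\|_2^2,\qquad\Phi(\theta)=\max_{f\in\mathcal F}L(\theta,f).$$

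Given $\theta^*$, let $f^*$ be the maximizer and let $u^*=\nabla f^*\circ g_{\theta^*}$. As in the source, $\nabla\Phi(\theta^*)=\nabla_\theta L(\theta^*,f^*)$, and $\theta^*$ is *$\varepsilon$-stationary* if this vector has norm at most $\varepsilon$. By the chain rule,

$$\|\nabla\Phi(\theta^*)\|_2^2=\frac1m\sum_{r=1}^m\|A_{[\theta^*]_r,a_r}u^*\|_2^2.\tag{3.3}$$

## 4 MAIN RESULTS

We state the theorem and then compare it with the printed version.

### 4.1 Global Optimality

**Condition 4.1.** The distributions $\mathbb P_{\theta^*}$ and $\mathbb Q$ have supports $S_P$ and $S_Q$ within distance $\overline R$ of the origin. They have densities $p$ and $q$, each continuous on its support and zero elsewhere.

**Assumption 4.2** (Discriminative Ability)**.** There are $\bar\varepsilon,\beta>0$ and $\varepsilon_D\ge0$ with the following property. Let $h:\mathbb R^D\to\mathbb R$ be continuous, and let $S$ be a nonempty, relatively open subset of $S_P$ on which $\|\nabla f^*\|_2\le\bar\varepsilon$. Then there is a function $v$, vanishing outside $S$, such that $f^*+v\in\mathcal F$, $\int_S|v|>0$, and

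$$\int_Svh\ge\Big(\beta\sup_S|h|-\varepsilon_D\Big)\int_S|v|.$$

For $\delta\in(0,1)$, define

$$\varepsilon_m=\frac{2\log(8m/\delta)+8\|\theta^*-\theta_0\|_2^2}{m},\qquad
\Delta=\min\Big\{\varepsilon^2+\sqrt{\varepsilon_m}\,\nu_1^2,\ \ \frac94\big(\varepsilon^2+\varepsilon_m\nu_1^2\big)\Big\}.$$

**Theorem 4.3** (Main Theorem)**.** With probability at least $1-\delta$ over the initialization, every $\varepsilon$-stationary point $\theta^*$ for which Condition 4.1 and Assumption 4.2 hold and $u^*\in\mathcal H^D$ satisfies

$$\|\mathbb P_{\theta^*}-\mathbb Q\|_{\mathrm{TV}}\le\frac{\gamma\nu_1\overline R+\varepsilon_D}{\beta}\,|S_P|+\frac{\|u^*\|_{\mathcal H}}{\bar\varepsilon^2}\sqrt{D\Delta}.$$

### 4.2 Comparison with the Printed Statement

The source also assumes that both densities lie in $[\underline p,\overline p]$ on their supports, with $\underline p>0$. Its printed conclusion is

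$$\|\mathbb P_{\theta^*}-\mathbb Q\|_{\mathrm{TV}}\le\frac{2\gamma\nu_1\overline R+\varepsilon_D}{\beta}\,|S_P|+\frac{\overline p}{\underline p}\cdot\frac{\|u^*\|_{\mathcal H}}{\bar\varepsilon^2}\sqrt{D(\varepsilon^2+\varepsilon_K^*\nu_1^2)},\tag{4.1}$$

where

$$\varepsilon_K^*=\frac{2\log(4D^2/\delta)+4D\log(2\sqrt m)+32+8\|\theta^*-\theta_0\|_2^2}{m}.$$

The two logarithmic terms sum to at least $2\log(16m/\delta)$, so $\varepsilon_m\le\varepsilon_K^*$.

**Hypotheses.** Read literally, the source's hypotheses are contradictory. We have stated them so that they can be satisfied.

- Its Assumption 4.5 asks that $v$ vanish *on* $S$, although $\int_S|v|>0$. Its proofs use "outside $S$", as we do.
- That assumption covers every $f\in\mathcal F$ and every set $S$ that has positive measure near each of its points. This includes fat Cantor sets, for which no continuous $v$ exists. Assumption 4.2 keeps only some of these instances, so it is weaker.
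- A density that is continuous on all of $\mathbb R^D$ cannot be bounded away from zero on a bounded support. We require continuity only on the support.

The normalization $\|z\|_2\le1$ is the one used in the source's Lemma 3.1 and Appendix D.1.

**Kernel.** The source prints $K_0(z,z')=\mathbb E[\sigma'(w^\top z)\sigma'(w^\top z')]$ in place of (3.1). The factor $z^\top z'$ is lost in its equation (D.1), which computes an inner product of gradients.

**Rate.** The source's Lemma C.1 bounds the kernel error by $\sqrt{\varepsilon_K^*}$, but the bound is then used as $\varepsilon_K^*$. Its argument therefore leads to (4.1) with $\sqrt{\varepsilon_K^*}$ in place of $\varepsilon_K^*$. The first entry of $\Delta$ implies that statement in all cases. The second entry gives (4.1) with $3/2$ in place of $\overline p/\underline p$, and hence (4.1) itself when $\overline p/\underline p\ge3/2$.

The next result shows that no argument can avoid the last two corrections. It plays no part in the proof of Theorem 4.3.

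**Proposition 4.4.** Under the hypotheses of Theorem 4.3 and the density bounds, (4.1) can fail with probability greater than $\delta$ in each of the following cases:

1. $\mathcal H$ is the RKHS of $K_0$;
2. $\mathcal H$ is the RKHS of $K$, and $\overline p=\underline p$.

This remains so if Assumption 4.2 is imposed on every $f\in\mathcal F$ in place of $f^*$.

## 5 PROOF SKETCH

We state the intermediate results here. Complete proofs are in the appendices.

**From Stationarity to a Flat Discriminator.** At initialization, the quadratic form in (3.3) is an average of independent forms with mean $T$. Since $u^*$ depends on the initialization, we need a lower bound that holds for all $u$ at once.

**Lemma 5.1.** Let $X_1,\dots,X_m$ be i.i.d. positive semidefinite operators on a real separable Hilbert space, with $\operatorname{tr}X_r\le1$ and mean $T$. Fix $t\in(0,1]$ and $\ell\ge2$. With probability at least $1-2me^{-\ell}$, every $u$ satisfies

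$$\langle u,Tu\rangle\le\frac1m\sum_{r=1}^m\langle u,X_ru\rangle+t\min\Big\{\langle u,Tu\rangle,\frac{\|u\|^2}4\Big\}+\frac{\ell}{tm}\|u\|^2.\tag{5.1}$$

The triangle inequality carries this bound from $\theta_0$ to $\theta^*$. Two choices of $t$ give the two entries of $\Delta$, and (3.2) then yields the following lemma.

**Lemma 5.2.** With probability at least $1-\delta$, every $\varepsilon$-stationary point with $u^*\in\mathcal H^D$ satisfies $\|u^*\|_2^2\le\|u^*\|_{\mathcal H}\sqrt{D\Delta}$.

**From a Flat Discriminator to the Densities.** Where $f^*$ is nearly flat, a large excess of $p$ over $q$ would allow a better discriminator.

**Lemma 5.3.** Suppose that Condition 4.1 and Assumption 4.2 hold and that $u^*$ is continuous. Let $\tau=(\gamma\nu_1\overline R+\varepsilon_D)/\beta$. Then $p(x)-q(x)\le\tau$ at every $x\in S_P$ with $\|\nabla f^*(x)\|_2<\bar\varepsilon$.

Markov's inequality bounds the $\mathbb P_{\theta^*}$-mass of the remaining points, and the theorem follows (Appendix B.1).

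## REFERENCES

Rudolf Ahlswede and Andreas Winter. Strong converse for identification via quantum channels. *IEEE Transactions on Information Theory*, 48(3):569–579, 2002.

Anonymous. Provable convergence and global optimality of generative adversarial network. Manuscript under double-blind review, n.d.

Martin Arjovsky, Soumith Chintala, and Léon Bottou. Wasserstein generative adversarial networks. In *International Conference on Machine Learning*, 2017.

Francis Bach. On the equivalence between kernel quadrature rules and random feature expansions. *Journal of Machine Learning Research*, 18, 2017.

Sidney Golden. Lower bounds for the Helmholtz function. *Physical Review*, 137(4B):1127–1128, 1965.

Ian Goodfellow et al. Generative adversarial nets. In *Advances in Neural Information Processing Systems*, 2014.

Insu Han, Haim Avron, Neta Shoham, Chaewon Kim, and Jinwoo Shin. Random features for the neural tangent kernel. *arXiv:2104.01351*, 2021.

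Daniel Hsu, Sham M. Kakade, and Tong Zhang. Dimension-free tail inequalities for sums of random matrices. *arXiv:1104.1672*, 2011.

Arthur Jacot, Franck Gabriel, and Clément Hongler. Neural tangent kernel: Convergence and generalization in neural networks. In *Advances in Neural Information Processing Systems*, 2018.

Qi Lei, Jason D. Lee, Alexandros G. Dimakis, and Constantinos Daskalakis. SGD learns one-layer networks in WGANs. In *International Conference on Machine Learning*, 2020.

Alfred Müller. Integral probability metrics and their generating classes of functions. *Advances in Applied Probability*, 29(2):429–443, 1997.

Mike Nguyen and Nicole Mücke. Random features for operator-valued kernels: Bridging kernel methods and neural operators. *arXiv:2603.00971*, 2026.

Albert No, TaeHo Yoon, Sehyun Kwon, and Ernest K. Ryu. WGAN with an infinitely wide generator has no spurious stationary points. In *International Conference on Machine Learning*, 2021.

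Alex Smola, Arthur Gretton, Le Song, and Bernhard Schölkopf. A Hilbert space embedding for distributions. In *Algorithmic Learning Theory*, 2007.

Colin J. Thompson. Inequality with applications in statistical mechanics. *Journal of Mathematical Physics*, 6(11):1812–1813, 1965.

## A PROOFS FOR SECTION 3

### A.1 Proof of Lemma 3.1

*Proof.* In Frobenius norm, the matrix $\sigma'(w^\top z)za^\top$ is bounded by $1$ and is $1$-Lipschitz in $w$. The same therefore holds for $A_{w,a}$ in Hilbert–Schmidt norm, which gives the first two claims.

Put $\mu_j=\mathbb E[u_j(Z)K(Z,\cdot)]\in\mathcal H$, and let $Z'$ be an independent copy of $Z$. The reproducing property and $\mathbb E[aa^\top]=I_D/D$ give

$$\sum_j\langle u_j,\mu_j\rangle_{\mathcal H}=\|u\|_2^2,\qquad
\sum_j\|\mu_j\|_{\mathcal H}^2=\mathbb E[K(Z,Z')\,u(Z)^\top u(Z')]=D\langle u,Tu\rangle.$$

Now (3.2) is the Cauchy–Schwarz inequality. □

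## B PROOFS FOR SECTION 4

### B.1 Proof of Theorem 4.3

*Proof.* Since $u^*\in\mathcal H^D$, it is continuous. We bound $(p-q)_+$ by $\tau$ on the set in Lemma 5.3, and by $p$ elsewhere. With Markov's inequality this gives

$$\|\mathbb P_{\theta^*}-\mathbb Q\|_{\mathrm{TV}}=\int(p-q)_+\le\tau|S_P|+\Pr\nolimits_Z\big(\|u^*(Z)\|_2\ge\bar\varepsilon\big)\le\tau|S_P|+\frac{\|u^*\|_2^2}{\bar\varepsilon^2}.$$

Lemma 5.2 completes the proof. □

### B.2 Proof of Proposition 4.4

*Proof.* **The generator.** Take $d=D$ and $\sigma(y)=y$, and let $\mathcal Z$ be a closed ball. Then $g_\theta(z)=W_\theta z$, where $W_\theta=m^{-1/2}\sum_ra_r[\theta]_r^\top$. As $m\to\infty$, the matrix $M=m^{-1}\sum_ra_ra_r^\top$ tends to $I_D/D$ in probability. When it is invertible, set

$$[\theta^*]_r=[\theta_0]_r+m^{-1/2}(I-W_{\theta_0})^\top M^{-1}a_r.$$

Then $W_{\theta^*}=I$, so $\mathbb P_{\theta^*}$ is uniform on $\mathcal Z$. Also, $\|\theta^*-\theta_0\|_2=\|M^{-1/2}(I-W_{\theta_0})\|_{\mathrm F}$ is bounded in probability, because $\mathbb E\|W_{\theta_0}\|_{\mathrm F}^2=1$. Hence $\varepsilon_K^*=O_P(\log m/m)$.

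**The discriminators.** In each case we will choose a smooth, compactly supported $f_0$ with $f_0(0)=0$, $\|\nabla f_0\|_2>\bar\varepsilon$ on $\mathcal Z$, and $\langle f_0,p-q\rangle\ge1/4$. Let $\nu_1$ be its Lipschitz constant. Take $\gamma\le1/(8\|f_0\|_2^2)$, so that $k=p-q-\gamma f_0$ satisfies $\langle f_0,k\rangle>0$. Choose a positive continuous $b\in L^2$ that is Lipschitz on no ball, scaled so that $\langle b,|k|\rangle\le\langle f_0,k\rangle$. Define

$$\mathcal F=\big\{f:\ f\text{ is }\nu_1\text{-Lipschitz},\ f(0)=0,\ |f-sf_0|\le(1-s)b\text{ for some }s\in[0,1]\big\}.$$

This class is convex and contains $0$ and $f_0$. It is compact by Arzelà–Ascoli and dominated convergence. Every $f\in\mathcal F$ satisfies

$$L(\theta^*,f)-L(\theta^*,f_0)\le\langle f-f_0,k\rangle\le(1-s)\big(\langle b,|k|\rangle-\langle f_0,k\rangle\big)\le0,$$

so $f^*=f_0$.

Suppose that $f\in\mathcal F$ has $\|\nabla f\|_2\le\bar\varepsilon$ on a nonempty, relatively open $S\subset\mathcal Z$. Then $f\ne f_0$, so $s<1$. By the choice of $b$, the closed set where $|f-sf_0|=(1-s)b$ has empty interior. Choose a closed ball in $S$ that avoids this set and the origin, and on which $h$ or $-h$ is at least $\frac12\sup_S|h|$. Since $\bar\varepsilon<\nu_1$, adding a small bump of the matching sign on this ball keeps $f$ in $\mathcal F$. Thus Assumption 4.2 holds for every $f\in\mathcal F$, with $\beta=1/2$ and any $\varepsilon_D\ge0$.

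In both cases below, $\overline p=\underline p$ and the supports are disjoint, so the left side of (4.1) equals $1$.

**Case 1.** Let $D=1$, $\mathcal Z=[-1,1]$, $\mathbb Q=\mathrm{Unif}[-4,-2]$, $\bar\varepsilon=1/2$, and $f_0(x)=x$ on $[-5,5]$. Then $u^*\equiv1$ has norm $1$ in the RKHS of $K_0\equiv1$. Since $\mathbb EZ=0$, (3.3) allows $\varepsilon=0$. The right side of (4.1) tends in probability to $4(2\gamma\nu_1\overline R+\varepsilon_D)$, which is less than $1$ for small $\gamma$ and $\varepsilon_D$. Replacing $\varepsilon_K^*$ by its square root does not change this limit.

**Case 2.** Let $D=2$ and $e=(1,1)/\sqrt2$. Let $\mathcal Z$ be the disc of radius $1/m$ about $(1-1/m)e$, and let $\mathbb Q$ be uniform on the disc of radius $1/m$ about $0$. Take $\bar\varepsilon=1-3/m$ and $f_0(x)=(e^\top x)^2/2$ for $\|x\|_2\le2$. Then $K(z,z')=z^\top z'$ and $u^*(z)=ee^\top z$, so $\|u^*\|_{\mathcal H}=1$. By (3.3),

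$$\|\nabla\Phi(\theta^*)\|_2^2\le\frac1m\sum_r(a_r^\top e)^2.$$

The summands are independent Bernoulli$(1/2)$ variables. Put $\varepsilon^2=(1-m^{-1/2})/2$. By the central limit theorem, $\theta^*$ is $\varepsilon$-stationary with probability greater than $0.15$ for large $m$. But the right side of (4.1) is

$$O(m^{-2})+(1-3/m)^{-2}\sqrt{1-m^{-1/2}+O_P(\log m/m)},$$

which is less than $1$ with probability tending to one. So (4.1) fails for $\delta=0.1$. □

## C PROOFS FOR SECTION 5

### C.1 Proof of Lemma 5.1

*Proof.* Suppose first that the dimension $n$ is finite. Put $V=T-T^2$, so that $0\preceq V\preceq T$ and $V\preceq I/4$. Since $X_r^2\preceq X_r$, we have $\mathbb E(T-X_r)^2\preceq V$. Hence $Y_r=t(T-X_r)-t^2V$ satisfies

$$Y_r\preceq I,\qquad\mathbb EY_r=-t^2V,\qquad\mathbb EY_r^2\preceq t^2V+t^4V^2\preceq\tfrac54t^2V.$$

As $e^y\le1+y+\frac45y^2$ for $y\le1$, it follows that $\mathbb Ee^{Y_r}\preceq I$. Let $Y=\sum_rY_r$. Removing one summand at a time, by (2.1) and independence, gives $\mathbb E\operatorname{tr}e^Y\le n$. Therefore

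$$\mathbb E\operatorname{tr}(e^Y-I-Y)\le mt^2\operatorname{tr}V\le m.$$

The function $e^y-1-y$ is nonnegative, and it is at least $e^\ell/2$ for $y\ge\ell\ge2$. By Markov's inequality, $Y\preceq\ell I$ with probability at least $1-2me^{-\ell}$. Dividing by $tm$ and using the two upper bounds on $V$ gives (5.1).

In infinite dimension, compress the operators to the span of the first $n$ vectors of an orthonormal basis. The events that (5.1) holds on this span decrease with $n$, so their intersection obeys the same probability bound. On the intersection, (5.1) extends to all $u$ by continuity. □

### C.2 Proof of Lemma 5.2

*Proof.* Let $\ell=\log(8m/\delta)$ and $X_r=A_{[\theta_0]_r,a_r}^*A_{[\theta_0]_r,a_r}$. Apply Lemma 5.1 with $t=1/2$, and with the $t\in(0,1]$ that minimizes $t/4+\ell/(tm)$. Both conclusions hold on an event of probability at least $1-\delta$ that does not depend on $\theta^*$. Write

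$$\mathcal E=\langle u^*,Tu^*\rangle,\qquad\rho=\frac{\|\theta^*-\theta_0\|_2}{\sqrt m},\qquad G(\theta)=\Big(\frac1m\sum_r\|A_{[\theta]_r,a_r}u^*\|_2^2\Big)^{1/2},$$

so that $\varepsilon_m=2\ell/m+8\rho^2$. By (3.2), it suffices to show that $\mathcal E\le\Delta$.

We have $\|u^*\|_2\le\nu_1$, and $G(\theta^*)\le\varepsilon$ by (3.3). Lemma 3.1 and the triangle inequality give $G\le\nu_1$ and $|G(\theta_0)-G(\theta^*)|\le\rho\nu_1$. Thus (5.1) with $t=1/2$ yields

$$\mathcal E\le2(\varepsilon+\rho\nu_1)^2+\frac{4\ell}m\nu_1^2\le\frac94(\varepsilon^2+8\rho^2\nu_1^2)+\frac{4\ell}m\nu_1^2\le\frac94(\varepsilon^2+\varepsilon_m\nu_1^2).$$

For the other entry of $\Delta$, let $\eta=\sqrt{\varepsilon_m}$. Since $\mathcal E\le\nu_1^2$, we may assume $\eta\le1$, and then the minimizing $t$ does at least as well as $t=\eta$. Using $G(\theta_0)^2\le\varepsilon^2+2\rho\nu_1^2$ and $2\rho\le\eta/4+4\rho^2/\eta$, we obtain

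$$\mathcal E\le\varepsilon^2+\Big(2\rho+\frac\eta4+\frac\ell{\eta m}\Big)\nu_1^2\le\varepsilon^2+\Big(\frac\eta2+\frac{\varepsilon_m}{2\eta}\Big)\nu_1^2=\varepsilon^2+\eta\nu_1^2.\qquad\square$$

### C.3 Proof of Lemma 5.3

*Proof.* Suppose that

$$U=\{x\in S_P:\ \|\nabla f^*(x)\|_2<\bar\varepsilon,\ \ p(x)-q(x)>\tau\}$$

is nonempty. This set is relatively open in $S_P\subset g_{\theta^*}(\mathcal Z)$. Indeed, the first condition removes the compact set $g_{\theta^*}(\{z:\|u^*(z)\|_2\ge\bar\varepsilon\})$, and $p-q$ is lower semicontinuous on $S_P$.

Let $S=U\setminus S_Q$ if this is nonempty, and $S=U$ otherwise. Then $S$ is relatively open and lies either outside or inside $S_Q$. By Tietze's extension theorem, $p-q$ agrees on $S$ with a continuous function $h$ on $\mathbb R^D$.

Take $v$ from Assumption 4.2. Both $f^*$ and $f^*+v$ are bounded in absolute value by $\nu_1\overline R$ on $S$, and $\sup_S|h|>\tau$. Hence

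$$\begin{aligned}
L(\theta^*,f^*+v)-L(\theta^*,f^*)&=\int_Svh-\frac\gamma2\int_Sv\,(2f^*+v)\\
&\ge\Big(\beta\sup_S|h|-\varepsilon_D-\gamma\nu_1\overline R\Big)\int_S|v|>0,
\end{aligned}$$

which contradicts the optimality of $f^*$. □
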